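\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Mta}{M$_{\mathrm{t}\alpha}$}
\newcommand{\F}{\mathcal F}

\title{Connecting the Latent Multinomial at Fixed Abundance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schofield and Bonner (2015) show that capture-recapture models with simple corruptions have a lattice basis that is also a Markov basis. Their moves are free to change the abundance $N$. We determine the worst-case cost of holding $N$ fixed in one of their motivating models, in which animals carry several marks that cannot be matched and each capture reveals exactly one mark. With two marks and $K$ occasions, the minimal Markov basis has degree $\Theta(2^K/\sqrt K)$ and contains $2^{\Theta(2^K/\sqrt K)}$ moves, compared with fewer than $3^K$ moves when $N$ is free. The moves of degree above two are needed only at the smallest feasible $N$. With any fixed number of marks greater than two, the degree itself is doubly exponential. It equals $2^{(\gamma+o(1))^K}$, where $\gamma=3/2^{2/3}=1.889\ldots$, and for suitable data such moves are still needed when $N$ exceeds its smallest feasible value by an amount exponential in $K$. For model \Mta, in contrast, moves of degree at most two always suffice.
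\end{abstract}

\section{Introduction}

Animals are often identified from natural marks, and one animal may carry several marks that cannot be matched to each other. Photographs of the left and right flanks are the usual example (Bonner and Holmberg, 2013; McClintock et al., 2013), and a genotype may provide a third. An animal can then contribute several records to the data, and inference must account for all the ways in which records could be assembled into individuals.

The latent multinomial model of Link et al.\ (2010) does this by writing the observed counts as $\bm y=\bm A\bm x$. Here $\bm x$ holds the counts of the true histories and is multinomial with index $N$. The vector $\bm x$ is sampled by adding and subtracting moves, which are integer vectors in the kernel of $\bm A$. The sampler is irreducible for all data only if the moves form a Markov basis (Diaconis and Sturmfels, 1998).

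Our focus is the theorem of Schofield and Bonner (2015), hereafter SB2015. It states that if $\bm A$ has entries 0 and 1 and contains every column of the identity matrix, then some lattice basis is a Markov basis. This covers the misidentification model \Mta\ and the models with multiple marks. The basis connects two solutions by splitting individuals into their separate records and then reassembling the records. Along the way, $N$ may rise to the total number of records.

That route is not always available. The likelihood at a given $N$ is a sum over the solutions with total $N$, so a Monte Carlo EM algorithm for the profile likelihood must sample from those solutions. A prior with an upper limit on $N$ imposes the same restriction on the number of captured individuals. We ask how much of the theorem of SB2015 survives when $N$ is fixed, that is, when a row of ones is appended to $\bm A$.

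We consider three examples with $K$ occasions, and measure a move by its degree, the number of individuals whose histories it replaces. For \Mta, degree two suffices. In the other two examples each capture reveals exactly one mark. For two marks we find, up to constant factors, both the degree and the logarithm of the size of the minimal Markov basis: each is of order $2^K/\sqrt K$. For any fixed number of marks greater than two, the logarithm of the degree is $(1.889\ldots+o(1))^K$. These statements concern the worst case over the data and $N$.

Later work on the latent multinomial has developed dynamic moves for band misreading (Bonner et al., 2016) and rapidly mixing samplers for special configuration matrices (Hazelton et al., 2024). We know of no earlier lower bounds for multiple marks. De Loera and Onn (2006) show that Markov bases of three-way tables can be arbitrarily complicated. Our models are also tables, but their structural zeros are dictated by the sampling design. The problem is to find how large an obstruction fits into $K$ occasions, and this turns out to be a question in extremal set theory. We discuss the related combinatorial work with each example. All proofs are in the supplementary materials at the end of the paper.

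\section{Markov bases at fixed abundance}\label{sec:def}

We include the null history in $\bm x$ and define the fiber
\[
\F_{\bm y,N}=\{\bm x\ge \bm 0 \text{ integer}:\ \bm A\bm x=\bm y,\ \bm 1'\bm x=N\}.
\]
The least $N$ for which it is nonempty is denoted $N_{\min}(\bm y)$. If the count of the null history is ignored, then $\F_{\bm y,N}$ is also the set of solutions allowed by the bound $\bm 1'\bm x\le N$.

From now on a move is an integer vector $\bm v$ with $\bm A\bm v=\bm 0$ and $\bm 1'\bm v=0$. Its degree is the sum of its positive entries, which is at least the absolute value of any entry. A set of moves connects a fiber if we can pass between any two elements by adding or subtracting one move at a time without leaving the fiber. A Markov basis connects every fiber. The Markov degree is the least $D$ for which the moves of degree at most $D$ form a Markov basis.

In the \emph{$q$-mark model} a true history is a list $(S_1,\ldots,S_q)$ of pairwise disjoint subsets of $[K]=\{1,\ldots,K\}$. The set $S_i$ contains the occasions on which mark $i$ was seen. Each nonempty $S_i$ produces one record, and $y_{i,S}$ counts the records of mark $i$ with set $S$. Given $N$, put
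\[
y_{i,\varnothing}=N-\sum_{S\ne\varnothing}y_{i,S}.
\]
The constraints defining $\F_{\bm y,N}$ then become
\begin{equation}\label{eq:table}
\sum_{(S_1,\ldots,S_q):\,S_i=S}x_{S_1,\ldots,S_q}=y_{i,S},
\qquad 1\le i\le q,\quad S\subseteq[K].
\end{equation}
Thus $\bm x$ is a $q$-way table with given one-way margins and a structural zero wherever two sets meet. We write $D_q(K)$ for the Markov degree of this model.

To illustrate, take $q=2$ and $K=3$, with events $L$ and $R$ for the two sides. Suppose that each of the records
\[
L00,\quad 0L0,\quad 00L,\quad R00,\quad 0R0,\quad 00R
\]
is observed once. When $N=3$ there are exactly two solutions,
\begin{equation}\label{eq:small}
\{LR0,\ 0LR,\ R0L\}\qquad\text{and}\qquad\{L0R,\ RL0,\ 0RL\}.
\end{equation}
Splitting any individual would require a fourth animal. Every Markov basis at fixed abundance must therefore contain, up to sign, the difference of these solutions, which has degree three.

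\section{Model \Mta}

In model \Mta\ a true history is a pair $(C,E)$ of disjoint sets, giving the occasions of correct and of erroneous identification. It produces the record $C$, if $C$ is nonempty, and a record $\{j\}$ for each $j\in E$. Fixing the abundance does little harm here.

\begin{proposition}\label{prop:mta}
For model \Mta\ with any number of occasions, the moves of degree at most two connect every fiber $\F_{\bm y,N}$.
\end{proposition}

The reason is that each error can be handed from one animal to another by itself. In the $q$-mark model a record may span many occasions and has to be handed over whole.

\section{Example: Two Marks}

This is the model of left and right photographs described in Section 3 of SB2015. When $N$ is free, their basis has fewer than $3^K$ elements. Let $M_2(K)$ be the least number of moves in a Markov basis at fixed abundance, and put
\[
W_K=\binom{K}{\lfloor K/2\rfloor}\sim 2^K\sqrt{\frac{2}{\pi K}}.
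\]

\begin{theorem}\label{thm:two}
There is an absolute constant $c>0$ such that, for the two-mark model at fixed abundance and all $K\ge3$,
\[
cW_K\le D_2(K)\le W_K
\qquad\text{and}\qquad
2^{cW_K}\le M_2(K)\le 9^{W_K}+16^K.
\]
\end{theorem}

For a two-way table with structural zeros, the minimal Markov basis consists of the chordless cycles of permitted cells (Aoki and Takemura, 2005). In our case, the cycles with more than four cells give cyclic sequences of sets in which the union of two neighbors contains no other term. Example (\ref{eq:small}) comes from the sequence $\{1\},\{2\},\{3\}$. Such a sequence is an antichain, and this gives the upper bounds. The main work is to construct sequences whose length is a constant fraction of the size of the largest antichain.

The closest earlier work concerns induced cycles in Kneser graphs. Kohayakawa (1991) constructs such cycles, of length at least a constant times $2.587^r$, among the $r$-subsets of a $(2r+1)$-set. This gives a lower bound of order $1.608^K$ for $D_2(K)$. We also recall, but have not been able to check, a recent preprint of B.~Ning that comes within a polynomial factor of $2^K$ for that problem. Theorem \ref{thm:two} loses only a constant factor. It is analogous to the existence of induced cycles of constant density in the hypercube (Evdokimov, 1969; Abbott and Katchalski, 1988). Those cycles cannot be used directly, because they are not antichains.

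With two marks, the large moves are needed only at one value of $N$.

\begin{proposition}\label{prop:slack}
In the two-mark model, the moves of degree at most two connect $\F_{\bm y,N}$ whenever $N>N_{\min}(\bm y)$.
\end{proposition}

The proof uses the familiar moves on matchings studied by Jerrum and Sinclair (1989). The next example shows that nothing similar holds once there is a third mark.

\section{Example: Three or More Marks}

The theorem of SB2015 applies to any number of marks when $N$ is free. At fixed abundance, a third mark adds an exponential to the Markov degree. Further marks do not change the rate.

\begin{theorem}\label{thm:three}
Fix $q\ge3$ and let $\gamma=3/2^{2/3}$. The $q$-mark model at fixed abundance has the following properties.
\begin{enumerate}
\item[(i)] $\log_2D_q(K)=O(K\gamma^K)$, with a constant depending on $q$.
\item[(ii)] Let $1<\beta<\gamma$. For all sufficiently large $K$ there are an integer $T\ge\beta^K$ and data $\bm y$ with $N_{\min}(\bm y)=4(2^T-1)$ for which the following holds. For each integer $s$ with $0\le s\le(T-3)/36$, every set of moves that connects $\F_{\bm y,N_{\min}(\bm y)+s}$ contains a move of degree at least $2^{T-36s-3}$.
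\end{enumerate}
In particular,
\[
\lim_{K\to\infty}\{\log_2D_q(K)\}^{1/K}=\frac{3}{2^{2/3}}.
\]
\end{theorem}

Part (ii) concerns a single data set. It therefore applies to Markov subbases tailored to the data and to dynamic Markov bases (Dobra, 2012). Multiplying a move by an integer, as in Link et al.\ (2010), does not avoid the bound, since such a step can be divided into single steps within the fiber.

The constant $\gamma$ enters the upper bound because at most two marks of an animal can be seen on more than $K/3$ occasions. The constraints for these long records form a graph, and only $O(\gamma^K)$ constraints remain. We handle the remainder by the Steinitz argument of Eisenbrand et al.\ (2018).

For the lower bound we build a chain of $T$ small tables whose margins force a change in one table to be doubled in the next. The difficulty is to assign capture occasions to the records so that no unintended triple of them could belong to one animal. Coppersmith and Winograd (1990), in their work on matrix multiplication, obtain about $\gamma^K$ unrelated triples with this property. We use a Gray code to link such triples into a chain without losing the exponential rate.

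\section{Discussion}

The freedom to change $N$ is essential to the theorem of SB2015. Without it, the minimal Markov basis for left and right photographs has doubly exponential size. With a third mark, even single moves can have doubly exponential degree. Proposition \ref{prop:mta} shows that the two conditions of their theorem do not by themselves predict which models are affected.

These results have limits. They are asymptotic, and our constant $c$ is very small. The data in Theorem \ref{thm:three} involve doubly exponentially many animals, as any data requiring a move of that degree must, and the permitted excess $s$ is of order $\log N$. The assumption that a capture reveals one mark also matters. If any combination of marks can be recorded on the same occasion without being linked, then (\ref{eq:table}) has no structural zeros and exchanges between two animals suffice.

In practice, the results favor samplers that update $N$ together with $\bm x$ and allow it to reach the total number of records. With two marks, one animal above $N_{\min}(\bm y)$ is enough for connectivity by small moves. With three marks, no allowance that is polynomial in $K$ is enough for all data. We have not determined whether $D_2(K)/W_K$ converges, or the size of a minimal Markov basis when $q\ge3$.

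\appendix
\section*{Supplementary Materials}

Call a sum of integer vectors \emph{conformal} if no two summands have opposite signs in any coordinate. If the difference of two elements of a fiber is a conformal sum of moves, then those moves can be applied in any order without leaving the fiber.

\section{Proofs of the propositions}

\begin{proof}[Proof of Proposition \ref{prop:mta}]
The histories $(\{j\},E)$ and $(\varnothing,E\cup\{j\})$ produce the same records. Using moves of degree one, we may therefore assume that no individual has $|C|=1$. The number of individuals with a given $C$ is now determined. It is $y_C$ when $|C|\ge2$, and the rest of the $N$ individuals have $C=\varnothing$.

Given two such solutions, label their individuals so that the sets $C$ agree. In each solution, the individuals with an error on occasion $j$ form a subset of size $y_{\{j\}}$ of those with $j\notin C$. One subset can be turned into the other by transferring one error at a time. Each transfer changes two histories and affects no other occasion.
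\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slack}]
Label the records, say $n$ in all, and join a left record to a right record when their sets are disjoint. Each matching with at least $n-N$ pairs gives an element of $\F_{\bm y,N}$, and every element arises in this way. Since $N>N_{\min}(\bm y)$, matchings with one pair fewer than the maximum are allowed.

Three operations have degree at most two: adding a pair, deleting a pair, and replacing one member of a pair by an unmatched record. An augmenting path can be switched by replacements followed by one addition, so every allowed matching is connected to a maximum matching. Two maximum matchings differ on disjoint even paths and cycles. A path is switched by replacements. A cycle is switched by deleting one pair and then switching the augmenting path that remains.
\end{proof}

\section{Proof of Theorem \ref{thm:two}}

\subsection{Chordless cycles and the upper bounds}

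Let $G_K$ be the bipartite graph with a copy of the subsets of $[K]$ on each side, in which disjoint sets are adjacent. Its edges are the true histories. By (\ref{eq:table}), a cycle of length $2\ell$ with alternating signs is a move of degree $\ell$.

We recall why the chordless cycles form the unique minimal Markov basis, up to signs. Every move is a conformal sum of cycles. A cycle with a chord is the sum of two shorter cycles, and we stay in the fiber by first applying the one that increases the count on the chord. Hence chordless cycles suffice. Conversely, give margin 1 to the vertices of a chordless cycle and margin 0 to all others. The fiber then consists of the two perfect matchings of the cycle, so its move is in every Markov basis.

Consider a chordless cycle with $\ell\ge3$. If $S\subsetneq S'$ were on the same side of it, then both neighbors of $S'$ on the cycle would be adjacent to $S$. This would force $\ell=2$. Each side is therefore an antichain. An antichain of subsets of $[K]$ has at most $W_K$ members (Sperner, 1928), so $D_2(K)\le W_K$.

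There are at most $3^{W_K}$ antichains (Hansel, 1966), and a chordless cycle is determined by its vertices. There are also at most $16^K$ cycles of length four. Thus $M_2(K)\le9^{W_K}+16^K$.

\subsection{From colored graphs to cycles}

Call a cyclic sequence of distinct sets $S_1,\ldots,S_\ell\subseteq[K]$, with $\ell\ge3$, a \emph{crown} if no union $S_i\cup S_{i+1}$ contains a third term. Put $U_i=[K]\setminus(S_i\cup S_{i+1})$. Then $S_j$ is disjoint from $U_i$ exactly when $j\in\{i,i+1\}$. The $S_i$ and $U_i$ therefore form a chordless cycle of length $2\ell$ in $G_K$.

\begin{lemma}\label{lem:tour}
Let $\Gamma$ be a connected graph whose $V\ge2$ vertices are subsets of $[k]$ of equal size. Suppose that its edges are colored with $\chi$ colors so that
\begin{quote}
$(*)$ for each edge $\{S,S'\}$, no endpoint of another edge of the same color is a subset of $S\cup S'$.
\end{quote}
Then for $K\ge k+3\chi$ there are at least $2^{V-1}$ crowns of length $4(V-1)$, no two with the same set of terms.
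\end{lemma}

\begin{proof}
Condition $(*)$ implies that edges with a common endpoint have different colors. For each color, reserve three new elements of $[K]$, called tags. Take a spanning tree of $\Gamma$ and a closed walk that traverses each of its edges twice. Give the first traversal of an edge either the first or the second tag of its color. Give the second traversal the third tag.

For a traversal from $S$ to $S'$ with tag $\alpha$, write down $S\cup\{\alpha\}$ and then $S'\cup\{\alpha\}$. A vertex and a tag determine at most one traversal, so the $4(V-1)$ terms are distinct.

There are two kinds of consecutive terms. Within a traversal, their union is $S\cup S'\cup\{\alpha\}$. A term contained in this union has tag $\alpha$, and by $(*)$ it belongs to the same traversal. Between traversals, the union has the form $S'\cup\{\alpha,\alpha'\}$. A term contained in it has vertex $S'$, because the vertices have equal size, and it has tag $\alpha$ or $\alpha'$. In neither case is there a third term, so the sequence is a crown.

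The $2^{V-1}$ choices of tags give different sets of terms.
\end{proof}

\subsection{A large graph with a bounded number of colors}

\begin{lemma}\label{lem:graph}
For every $n\ge1$ there is a graph satisfying the hypotheses of Lemma \ref{lem:tour} with $k=10n$, $\chi=380$ and $V\ge W_{10n}/8$.
\end{lemma}

\begin{proof}
Divide $[10n]$ into $n$ blocks of ten. In block $j$, call the first two elements $p_j$ and $h_j$, and call the other eight \emph{free}. We consider sets $S$ of size $5n$. Say that $S$ has \emph{head} $j$ if
\[
p_i\in S,\ h_i\notin S\quad\text{for all } i<j,
\qquad\text{and}\qquad p_j\notin S,\ h_j\in S.
\]
A set has at most one head. Join $S$ and $S'$ by an edge of \emph{level} $j$ in either of two cases.
\begin{enumerate}
\item[(a)] Both sets have head $j$, and they differ by the exchange of two elements, each of which is free in block $j$ or belongs to block $j+1$. (Block $n+1$ is empty.)
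\item[(b)] The set $S$ has head $j$, and $S'=(S\setminus\{h_j\})\cup\{p_j\}$ has head $j+1$.
\end{enumerate}
Color the edge by the parity of $j$ and the positions of the two exchanged elements within blocks $j$ and $j+1$. This uses at most $2\binom{20}{2}=380$ colors.

\emph{Condition $(*)$.} Let $\{S,S'\}$ have level $j$, and let $X\subseteq S\cup S'$ be an endpoint of an edge of level $j'$ with the same color. The union contains no $h_i$ with $i<j$. It omits $p_j$ in case (a) and $p_{j+1}$ in case (b). The head of $X$ is therefore $j$ or $j+1$. It is also $j'$ or $j'+1$, so parity gives $j'=j$.

The two edges thus exchange the same pair of elements. The set $X$ contains exactly one of this pair and has size $|S\cup S'|-1$. Hence $X$ is $S$ or $S'$, and the edges coincide.

\emph{Connectivity.} Call $S$ \emph{good} if it has head 1 and, for every $j$, it contains between $j$ and $9j$ elements of the first $j$ blocks. We show that all good sets lie in one component.

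Let $\Omega_j$ consist of the free elements of blocks $1,\ldots,j$ together with all of block $j+1$. Starting from a set with head $j$, edges of type (b) move the head to any $i\le j$. There we can transpose two free elements of blocks $i$ and $i+1$, which either leaves the set unchanged or follows an edge of type (a). We can then return the head to $j$, restoring all the elements that are not free. These transpositions, together with those of type (a) at level $j$, generate all permutations of $\Omega_j$.

Now start from a good set, and suppose that we have reached head $j<n$ while changing only the first $j$ blocks. Exactly $j$ of the elements $p_1,h_1,\ldots,p_j,h_j$ are in the current set, and exactly $j$ are not. By goodness, the first $j+1$ blocks contain at least $j+1$ members and $j+1$ nonmembers. So $\Omega_j$ contains a member and a nonmember. Permute $\Omega_j$ to put $h_{j+1}$ in the set and $p_{j+1}$ out of it, and follow an edge of type (b) to head $j+1$.

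We eventually reach head $n$. Any two sets with head $n$ differ by a permutation of $\Omega_n$, which proves the claim.

\emph{Size.} A uniformly random set of size $5n$ has head 1 with probability at least $1/4$. By the inequality of Hoeffding (1963) for sampling without replacement, its count in the first $j$ blocks differs from $5j$ by more than $4j$ with probability at most
\[
2\exp\{-2(4j)^2/(10j)\}=2e^{-3.2j}.
\]
These bounds sum to less than $1/8$. At least $W_{10n}/8$ sets are therefore good, and we take $\Gamma$ to be their component.
\end{proof}

For $K\ge1150$, put $n=\lfloor(K-1140)/10\rfloor$. Since $W_{k+1}\le2W_k$, Lemma \ref{lem:graph} gives $V\ge2^{-1152}W_K$. Lemma \ref{lem:tour} then gives $D_2(K)\ge4(V-1)$ and $M_2(K)\ge2^{V-1}$. For the finitely many smaller $K\ge3$, the graph $G_K$ has at least two chordless cycles, so it suffices to decrease $c$. This proves Theorem \ref{thm:two}. \qed

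\section{Proof of Theorem \ref{thm:three}(i)}

Split the constraint matrix of (\ref{eq:table}) into two parts. Let $\bm B$ contain the rows $(i,S)$ with $|S|>K/3$, and let $\bm C$ contain the others. The matrix $\bm B$ has $r\le q2^K$ rows, and each of its columns has at most two ones. By the entropy bound for binomial sums, the number of rows of $\bm C$ is
\[
d=q\sum_{j\le K/3}\binom Kj\le q\{3^{1/3}(3/2)^{2/3}\}^K=q\gamma^K.
\]

Call a nonzero integer vector in the kernel of a matrix \emph{primitive} for that matrix if it is not a conformal sum of two such vectors. Every integer kernel vector is a conformal sum of primitive ones.

We first show that a vector $\bm h$ that is primitive for $\bm B$ satisfies $\|\bm h\|_1\le\Lambda$, where $\Lambda=2r+1$. Take $|h_\omega|$ copies of each column $\omega$, carrying the sign of $h_\omega$. At each row, pair the positive copies meeting that row with the negative ones. This strings the copies into paths and cycles, each of which gives a conformal summand in the kernel of $\bm B$. There is therefore only one path or cycle.

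Suppose that in following it we arrive at some row twice on copies of the same sign. The copies after the first arrival, up to and including the second, then form a proper conformal summand in the kernel. So there are at most $2r$ arrivals and at most $2r+1$ copies.

Now let $\bm v$ be primitive for the full matrix. Write it as a conformal sum $\bm h_1+\cdots+\bm h_p$ of vectors primitive for $\bm B$. The vectors $\bm C\bm h_j\in\mathbb Z^d$ have maximum norm at most $\Lambda$ and sum to zero. The Steinitz lemma (Grinberg and Sevast'yanov, 1980) states that vectors in $\mathbb R^d$ with norm at most $\Lambda$ and sum zero can be ordered so that every partial sum has norm at most $d\Lambda$.

In this order the $p$ nonempty partial sums are distinct. Otherwise, the terms between two equal partial sums would form a proper conformal summand of $\bm v$ in the full kernel. Hence $p\le(2d\Lambda+1)^d$, and
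\[
\|\bm v\|_1\le\Lambda(2d\Lambda+1)^d=2^{O(K\gamma^K)}.
\]
The primitive moves form a Markov basis, which proves (i). \qed

\section{Proof of Theorem \ref{thm:three}(ii)}

We use three marks. If $q>3$, the other marks have no records.

\subsection{A doubling chain}

For $T\ge2$ we define a system $H_T$ of triples. Its vertices will become records, and its triples will become true histories.

For $t=0,\ldots,T-1$, take a cycle with vertices $u_{t,i}$, $i\in\mathbb Z_8$. Assign $u_{t,i}$ to mark 2 if $i$ is even and to mark 3 if $i$ is odd. Call the pair $\{u_{t,i},u_{t,i+1}\}$ the \emph{port} $(t,i)$. Partition the ports into the following classes:
\[
\begin{array}{ll}
\{(t,0),(t,4),(t+1,3)\},\quad\{(t,1),(t,5),(t+1,2)\}, & 0\le t\le T-2,\\[2pt]
\{(t,6),(t,7)\}, & 0\le t\le T-1,
\end{array}
\]
together with
\[
\{(0,2),(0,3)\},\qquad\{(T-1,0),(T-1,1)\},\qquad\{(T-1,4),(T-1,5)\}.
\]
Each class is a vertex of mark 1, called the \emph{owner} of its ports. The triple $e_{t,i}$ consists of the two vertices of port $(t,i)$ and its owner.

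Two properties can be read from this list. First, no vertex owns both $(t,i-1)$ and $(t,i+1)$. Second, if $e_{t,i}$ is given weight $(-1)^i2^t$, then the weights sum to zero at every vertex.

\subsection{Fitting the chain into $K$ occasions}

The next lemma is due to Coppersmith and Winograd (1990). We include their argument in the form that we need.

\begin{lemma}\label{lem:cw}
For $1<\beta<\gamma$ there are integers $b$ and $m>\beta^b$, and partitions $(P^1_k,P^2_k,P^3_k)$, $k\in\mathbb Z_m$, of $[b]$ into nonempty sets, such that $P^1_k$, $P^2_{k'}$ and $P^3_{k''}$ are pairwise disjoint only if $k=k'=k''$.
\end{lemma}

\begin{proof}
Let $b=3a$ and $J=\binom{2a}{a}$. There are $\binom{3a}{a}J$ ordered partitions of $[b]$ into three sets of size $a$. Choose a prime $p$ with $6J\le p\le12J$. By Salem and Spencer (1942), there is a set $Z\subset\mathbb Z_p$ of size $p^{1-o(1)}$ in which $z_1+z_2=2z_3$ implies $z_1=z_2=z_3$.

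Choose $\xi_1,\xi_2,w_1,\ldots,w_b$ independently and uniformly from $\mathbb Z_p$, and write $w(P)=\sum_{j\in P}w_j$. Put
\[
f_1(P)=\xi_1+w(P),\quad f_2(P)=\xi_2+w(P),\quad
f_3(P)=\tfrac12\{\xi_1+\xi_2+w([b]\setminus P)\}.
\]
Say that a partition $(P^1,P^2,P^3)$ survives if $f_i(P^i)\in Z$ for each $i$. Since $f_1(P^1)+f_2(P^2)=2f_3(P^3)$, the three values are then equal. A given partition survives with probability $|Z|/p^2$.

Fewer than $3J$ other partitions share a set with it in the same position. For one of these to survive as well, $w$ must agree on two specified different sets. This has conditional probability $1/p$, because $\xi_1$ and $\xi_2$ make the survival of the first partition independent of $w$.

Keep the survivors that share no set, in the same position, with another survivor. Their expected number is at least
\[
\binom{3a}{a}\frac{J|Z|}{2p^2}\ge\binom{3a}{a}\frac{|Z|}{24p}=\gamma^{b-o(b)},
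\]
which exceeds $\beta^b$ for large $b$. Finally, suppose that three pairwise disjoint sets are taken from the first, second and third positions of kept partitions. They form a surviving partition, which must then equal each of the three.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $1<\beta<\gamma$. For all sufficiently large $K$ there are $T\ge\beta^K$ and nonempty sets $S(v)\subseteq[K]$, one for each vertex of $H_T$, with the following properties. Three vertices of marks $1,2,3$ have pairwise disjoint sets if and only if they form a triple of $H_T$. Different vertices of the same mark have different sets.
\end{lemma}

\begin{proof}
Fix $b$ and $m\ge2$ from Lemma \ref{lem:cw}, and put
\[
n=\lfloor\{K-(11m+3)^2\}/b\rfloor,\qquad T=m^n.
\]
For large $K$ we have $n\ge2$ and $T\ge\beta^K$.

We use the modular Gray code. If $t$ has digits $d_0,\ldots,d_{n-1}$ in base $m$, with $d_0$ the least significant and $d_n=0$, put
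\[
g_t(j)=d_j-d_{j+1}\pmod m,\qquad 0\le j<n.
\]
The map $t\mapsto g_t$ is injective, and $g_t$ and $g_{t+1}$ differ in exactly one position. Moreover, $\sum_jg_t(j)\equiv t\pmod m$. It follows that
\begin{equation}\label{eq:gray}
\text{if $t\equiv t'\ (\mathrm{mod}\ m)$ and $g_t,g_{t'}$ differ in at most one position, then $t=t'$.}
\end{equation}

Set aside $n$ blocks of $b$ occasions. If a vertex of mark $i$ is associated only with cycle $t$, give it a copy of $P^i_{g_t(j)}$ in each block $j$. Treat an owner with ports in cycles $t$ and $t+1$ in the same way, except that it receives nothing in the one block where $g_t$ and $g_{t+1}$ differ. All the sets are nonempty, and the sets of each triple of $H_T$ are pairwise disjoint.

Next define the \emph{type} of $u_{t,i}$ to be $(t\bmod m,i)$. The type of an owner is the set of pairs $(t\bmod m,i)$ over its ports. There are at most $11m+3$ types. Call two types of different marks \emph{compatible} if some triple of $H_T$ contains vertices of both types. For each incompatible pair, take one new occasion and add it to the sets of all vertices of those two types. The sets of each triple of $H_T$ remain pairwise disjoint, and at most $K$ occasions have been used.

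Conversely, suppose that an owner $o$ and vertices of marks 2 and 3 have pairwise disjoint sets. Their types are then pairwise compatible. The last two vertices must therefore be $u_{t_1,i}$ and $u_{t_2,i+1}$, in some order, with $t_1\equiv t_2\pmod m$. Also, $o$ owns a port numbered $i-1$ or $i$, and a port numbered $i$ or $i+1$, in cycles congruent to $t_1$ modulo $m$.

The ports of $o$ lie in at most two consecutive cycles, so these two ports are in the same cycle $t$. Since $o$ cannot own both $(t,i-1)$ and $(t,i+1)$, it owns $(t,i)$. Lemma \ref{lem:cw} shows that $g_t$, $g_{t_1}$ and $g_{t_2}$ agree in every block that $S(o)$ meets, and this is all but at most one block. By (\ref{eq:gray}), $t=t_1=t_2$. The three vertices form $e_{t,i}$.

Finally, suppose that vertices $v$ and $v'$ of the same mark have the same set. Replacing $v$ by $v'$ in any triple then gives a triple. A port has only one owner, and a vertex of an 8-cycle is determined by its two neighbors. Hence $v=v'$.
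\end{proof}

\subsection{The gap in the fiber}

By Lemma \ref{lem:embed}, each $e_{t,i}$ is a true history. Let $\bm x^{\rm odd}$ have $2^t$ individuals with history $e_{t,i}$ for every $t$ and every odd $i$, and no others. Define $\bm x^{\rm even}$ in the same way with even $i$. Since the weights $(-1)^i2^t$ sum to zero at each vertex, these two vectors give the same data $\bm y$. Each has $N_0=4(2^T-1)$ individuals. There are $N_0$ records of each of the three marks, so $N_{\min}(\bm y)=N_0$.

Let $\bm x\in\F_{\bm y,N_0+s}$. For each of the three marks, exactly $s$ individuals have no record of that mark. An individual with all three records has one of the histories $e_{t,i}$. There are thus at most $3s$ other individuals, each with at most two records. Let $\rho(v)$ be the number of copies of record $v$ that belong to these other individuals, so that $\sum_v\rho(v)\le6s$.

Write $\delta_{t,i}$ for the entry of $\bm x-\bm x^{\rm odd}$ at $e_{t,i}$. At each vertex $v$,
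\begin{equation}\label{eq:res}
\sum_{(t,i):\,v\in e_{t,i}}\delta_{t,i}=-\rho(v).
\end{equation}
Put $\lambda_t=\delta_{t,0}$ and $R_t=\sum_i\rho(u_{t,i})$. Applying (\ref{eq:res}) at $u_{t,1},\ldots,u_{t,4}$ gives
\[
|\delta_{t,3}+\lambda_t|\le R_t,\qquad|\delta_{t,4}-\lambda_t|\le R_t.
\]
Now apply (\ref{eq:res}) at the owner $o_t=\{(t,0),(t,4),(t+1,3)\}$. The quantity $\varepsilon_t=2\lambda_t-\lambda_{t+1}$ satisfies $|\varepsilon_t|\le\rho(o_t)+R_t+R_{t+1}$, and so
\[
\sum_{t=0}^{T-2}|\varepsilon_t|\le12s.
\]

Let $\eta_t=\lambda_t-2^t/3$. Since $\lambda_t$ is an integer, $|\eta_t|\ge1/3$. We also have $\eta_t=(\eta_{t+1}+\varepsilon_t)/2$, which gives
\[
\eta_t=2^{t-T+1}\eta_{T-1}+\sum_{j=t}^{T-2}2^{t-j-1}\varepsilon_j.
\]
Put $\tau=36s+3\le T$. Summing absolute values over $t=0,\ldots,\tau-1$ yields
\[
12s+1=\frac{\tau}{3}\le2^{\tau-T+1}|\eta_{T-1}|+12s.
\]
Every element of the fiber therefore satisfies
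\[
|\eta_{T-1}|\ge2^{T-36s-4}.
\]

After $s$ null histories are added, both $\bm x^{\rm odd}$ and $\bm x^{\rm even}$ belong to the fiber. The value of $\eta_{T-1}$ is $-2^{T-1}/3$ at the first and $2^T/3$ at the second. On any path between them, some move changes the sign of $\eta_{T-1}$. That move changes the count of $e_{T-1,0}$ by at least $2^{T-36s-3}$, which proves (ii).

Taking $s=0$ gives $\log_2D_q(K)\ge\beta^K-3$ for every $1<\beta<\gamma$ and all large $K$. Together with (i), this gives the stated limit. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abbott, H. L. and Katchalski, M. (1988). On the snake in the box problem. \emph{Journal of Combinatorial Theory B} 45, 13--24.
\item Aoki, S. and Takemura, A. (2005). Markov chain Monte Carlo exact tests for incomplete two-way contingency tables. \emph{Journal of Statistical Computation and Simulation} 75, 787--812.
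\item Bonner, S. J. and Holmberg, J. (2013). Mark-recapture with multiple, non-invasive marks. \emph{Biometrics} 69, 766--775.
\item Bonner, S. J., Schofield, M. R., Noren, P. and Price, S. J. (2016). Extending the latent multinomial model with complex error processes and dynamic Markov bases. \emph{Annals of Applied Statistics} 10, 246--263.
\item Coppersmith, D. and Winograd, S. (1990). Matrix multiplication via arithmetic progressions. \emph{Journal of Symbolic Computation} 9, 251--280.
\item De Loera, J. A. and Onn, S. (2006). Markov bases of three-way tables are arbitrarily complicated. \emph{Journal of Symbolic Computation} 41, 173--181.
\item Diaconis, P. and Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. \emph{Annals of Statistics} 26, 363--397.
\item Dobra, A. (2012). Dynamic Markov bases. \emph{Journal of Computational and Graphical Statistics} 21, 496--517.
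\item Eisenbrand, F., Hunkenschr\"oder, C. and Klein, K.-M. (2018). Faster algorithms for integer programs with block structure. In \emph{Proceedings of ICALP 2018}.
\item Evdokimov, A. A. (1969). Maximal length of circuit in a unitary $n$-dimensional cube. \emph{Matematicheskie Zametki} 6, 309--319.
\item Grinberg, V. S. and Sevast'yanov, S. V. (1980). Value of the Steinitz constant. \emph{Functional Analysis and Its Applications} 14, 125--126.
\item Hansel, G. (1966). Sur le nombre des fonctions bool\'eennes monotones de $n$ variables. \emph{Comptes Rendus de l'Acad\'emie des Sciences} 262, 1088--1090.
\item Hazelton, M., McVeagh, M., Tuffley, C. and van Brunt, B. (2024). Some rapidly mixing hit-and-run samplers for latent counts in linear inverse problems. \emph{Bernoulli} 30, 2676--2699.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.
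\item Jerrum, M. and Sinclair, A. (1989). Approximating the permanent. \emph{SIAM Journal on Computing} 18, 1149--1178.
\item Kohayakawa, Y. (1991). A note on induced cycles in Kneser graphs. \emph{Combinatorica} 11, 245--251.
\item Link, W. A., Yoshizaki, J., Bailey, L. L. and Pollock, K. H. (2010). Uncovering a latent multinomial: analysis of mark-recapture data with misidentification. \emph{Biometrics} 66, 178--185.
\item McClintock, B. T., Conn, P. B., Alonso, R. S. and Crooks, K. R. (2013). Integrated modeling of bilateral photo-identification data in mark-recapture analyses. \emph{Ecology} 94, 1464--1471.
\item Salem, R. and Spencer, D. C. (1942). On sets of integers which contain no three terms in arithmetical progression. \emph{Proceedings of the National Academy of Sciences} 28, 561--563.
\item Schofield, M. R. and Bonner, S. J. (2015). Connecting the latent multinomial. \emph{Biometrics} 71, 1070--1080. arXiv:1504.04566.
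\item Sperner, E. (1928). Ein Satz \"uber Untermengen einer endlichen Menge. \emph{Mathematische Zeitschrift} 27, 544--548.
\end{list}

\end{document}
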